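# How many sensitivity parameters does a cluster need? Lower bounds for causal mediation in cluster-randomized trials with a binary post-treatment confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a binary post-treatment confounder, independent structural errors and no interference, one cross-world parameter determines the natural indirect effect. Ohnishi, Daniels, Yang and Li (2025) use a Gaussian copula to carry a one-parameter analysis over to cluster-randomized trials. We determine how far analyses of this kind can be improved. We consider clusters of size $n$, a binary confounder with probit margins and common latent intracluster correlation $\gamma$, and mediator and outcome regressions that are Lipschitz in the peer means. Sensitivity parameters are arbitrary continuous functions of the cross-world law of the confounders, chosen without reference to the regressions. Errors are worst-case over the regressions. Exactly $n^2+(n-1)^2$ parameters are needed to identify the natural indirect effect. With $\sigma^2=\gamma+1/n$, the best $m$ parameters leave the indirect and spillover effects undetermined to order $\sigma/\sqrt m$, for $m$ up to a small multiple of $n^2\sigma^2$. Knowing the cross-world law of every $k$ members leaves order $\min(\sigma/\sqrt k,\,1/k)$, for $k$ up to a small multiple of $n$. We also prove lower bounds for grids and priors. In an explicit example, every Gaussian copula returns the same positive effect, although a negative effect fits the observed law equally well.

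## 1 Introduction

### 1.1 Background and literature review

When treatment affects a confounder $D$ of the mediator-outcome relation, natural mediation effects depend on the joint law of $D(1)$ and $D(0)$, which no trial reveals. For independent units with independent structural errors, Miles et al. (2017) obtained sharp bounds by linear programming. Levis and Bonvini (2026) extended the bounds to general confounders by optimal transport and developed estimators. The binary case is especially simple. The joint law has one free parameter, so varying a single correlation traces the whole identified set. Monotonicity, $D(1)\ge D(0)$, reduces that set to a point (Tchetgen Tchetgen and VanderWeele, 2014).

In a cluster-randomized trial (CRT), the mediators of peers also matter, and the indirect effect has a spillover component (VanderWeele et al., 2013). Ohnishi et al. (2025) expressed both effects through the observed law and the joint law of the two confounder vectors of a cluster. They model that joint law by a Gaussian copula with one sensitivity parameter $\rho$, which is varied over a grid or given a prior. Ohnishi, Daniels and Li (2026) use a two-parameter copula for the related problem of cross-world dependence between mediators. Ham, Cheng and Li (2026) avoid cross-world laws by targeting interventional effects.

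Existing work on natural effects thus either computes bounds for given regressions or varies the parameters of a chosen dependence model. To our knowledge, it does not say how much a dependence model of a given size must leave out.

### 1.2 Motivating example

Ohnishi et al. (2025) analyze a cash transfer trial with about eleven children per cluster. The confounder is a binary indicator of a health check-up, and the estimates change little with $\rho$.

Such stability need not imply that the cross-world law is unimportant. Section 4 gives a model with eleven members per cluster in which every Gaussian copula yields an indirect effect of $0.027$, while the identified set is $[-0.050,\,0.104]$. The example does not bear on the findings of that trial, whose authors present the copula as a working model. It does raise the question of whether a few more parameters, or better ones, would close the gap.

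### 1.3 Contributions

We answer this question for a binary confounder under Assumptions 1–3 below. The parameters, grid or prior must be chosen without reference to the mediator and outcome regressions, and performance is measured in the worst case over Lipschitz regressions.

First, identifying the natural indirect effect takes exactly $n^2+(n-1)^2$ continuous parameters (Theorem 1). The best $m$ parameters leave an ambiguity of order $\sigma/\sqrt m$, and monotonicity does not improve this order when the two prevalences are separated (Theorem 2). Second, the joint cross-world law of every $k$ members leaves an ambiguity of order $\min(\sigma/\sqrt k,1/k)$ (Theorem 3). Third, the best grid of $K$ cross-world laws misses the sharp bound by order $\sigma\log\log K/\log K$, and a related lower bound holds for every prior (Theorem 4). The three rates have matching upper and lower bounds, uniformly in $n$ and $\gamma$, over the ranges of $m$, $k$ and $K$ given in the theorems.

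The proofs adapt ideas from approximation theory. The use of the Borsuk–Ulam theorem against continuous parameterizations comes from the theory of widths (Pinkus, 1985; DeVore, Howard and Micchelli, 1989). Bogdanov et al. (2016) relate equality of $k$-wise marginals to polynomial approximation. Tian, Kong and Valiant (2017) obtain the rate $1/k$ for recovering a binomial mixing law from $k$ moments. In our problem the full law of each arm is observed and must be preserved exactly, and this constraint produces the dependence on $\sigma$.

## 2 Structural Assumptions, Causal Estimands, and Sensitivity Parameters

### 2.1 Notation, model, and causal estimands

Consider a cluster of fixed size $n\ge2$, without baseline covariates or interference from other clusters. It receives treatment $A\in\{0,1\}$. Member $j$ has a confounder $D_j\in\{0,1\}$, a mediator $M_j\in\{0,1\}$ and an outcome $Y_j\in[0,1]$. Bold letters denote cluster vectors, $\bar D$ is a cluster mean, and $\bar D_{-j}$ is the mean over the peers of $j$.

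The potential variables are $\mathbf D(a)$, $\mathbf M(a,\mathbf d)$ and $Y_j(a,\mathbf d,\mathbf m)$. Write $\mathbf M(a)=\mathbf M(a,\mathbf D(a))$ and $Y_j(a,\mathbf m)=Y_j(a,\mathbf D(a),\mathbf m)$. The natural indirect effect and the spillover mediator effect are
$$
\begin{aligned}
\mathrm{NIE}&=\frac1n\sum_{j}\mathbb E\big[Y_j(1,\mathbf M(1))-Y_j(1,\mathbf M(0))\big],\\
\mathrm{SME}&=\frac1n\sum_{j}\mathbb E\big[Y_j(1,\mathbf M(1))-Y_j(1,M_j(1),\mathbf M_{-j}(0))\big].
\end{aligned}
$$

**Assumption 1** (Independent structural errors). Observed variables equal the corresponding potential variables, and $0<\mathbb P(A=1)<1$. The five collections $A$, $(\mathbf D(1),\mathbf D(0))$, $\{\mathbf M(1,\mathbf d)\}$, $\{\mathbf M(0,\mathbf d)\}$ and $\{Y_j(a,\mathbf d,\mathbf m)\}$ are mutually independent.

**Assumption 2** (Lipschitz summary responses). Given $A=a$ and $\mathbf D$, the mediators are independent, with success probabilities $\lambda_a(D_j,\bar D_{-j})\in(0,1)$. The outcome regression is $\eta_a(D_j,M_j,\bar D_{-j},\bar M_{-j})\in[0,1]$. These functions are 1-Lipschitz in each peer mean.

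We call $R=(\lambda_0,\lambda_1,\eta_0,\eta_1)$ a *response model*, and write $\mathcal R$ for the class of response models.

**Assumption 3** (Probit margins). In arm $a$, the vector $\mathbf D(a)$ is distributed as
$$
D_j(a)=\mathbf 1\{\mu_a+\sqrt\gamma\,U_a+\sqrt{1-\gamma}\,\varepsilon_{ja}\ge0\},\qquad j=1,\dots,n, \tag{1}
$$
where $U_a,\varepsilon_{1a},\dots,\varepsilon_{na}$ are independent standard normal variables. For a fixed $\kappa\in(0,1)$, we have $|\mu_a|\le1/\kappa$ and $0\le\gamma\le1-\kappa$.

Assumption 1 implies the ignorability and cross-world independence conditions of Ohnishi et al. (2025). Assumption 2 uses their summary functions, and (1) is their same-world copula with $\gamma_0=\gamma_1$. Our lower bounds therefore apply to their setting.

Throughout,
$$\sigma=\sqrt{\gamma+1/n}.$$
The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

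### 2.2 Cross-world laws and sensitivity parameters

Let $\Pi$ be the set of joint laws of $(\mathbf D(1),\mathbf D(0))$ that have margins (1) and are exchangeable across members. Let $\tau$ denote either the NIE or the SME. Under Assumptions 1 and 2, its value at $\pi\in\Pi$ is
$$
\tau_R(\pi)=\mathbb E(\bar Y\mid A=1)-\mathbb E_\pi h_R\{\mathbf D(1),\mathbf D(0)\},\qquad
h_R(\mathbf d,\mathbf d')=\frac1n\sum_j\mathbb E\,\eta_1(d_j,M_j,\bar d_{-j},\bar M_{-j}). \tag{2}
$$
In the $j$th summand the mediators are independent, and peer $l$ has success probability $\lambda_0(d'_l,\bar d'_{-l})$. The success probability of $M_j$ is $\lambda_0(d'_j,\bar d'_{-j})$ for the NIE and $\lambda_1(d_j,\bar d_{-j})$ for the SME. This is the identification formula of Ohnishi et al. (2025, Theorem 1).

Every pair $(\pi,R)$ can occur: generate the potential mediators and outcomes from independent uniform variables. The observed law does not depend on $\pi$, so the identified set is $\tau_R(\Pi)$.

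The Gaussian copula $\pi_\rho\in\Pi$ is obtained from (1) by making the pairs $(U_1,U_0)$ and $(\varepsilon_{j1},\varepsilon_{j0})$, $j\le n$, independent and bivariate normal with correlation $\rho$. The latent cross-world correlation between distinct members is then $\rho^*=\gamma\rho$, as in Ohnishi et al. (2025). Under $\pi_0$ the two worlds are independent.

A *set of $m$ sensitivity parameters* is a continuous map $T:\Pi\to\mathbb R^m$. Examples include principal stratum probabilities and the tetrachoric correlations $\rho$ and $\rho^*$. The *residual width* of $T$ is
$$
W(T)=\sup\big\{|\tau_R(\pi)-\tau_R(\pi')|:\ R\in\mathcal R,\ \pi,\pi'\in\Pi,\ T(\pi)=T(\pi')\big\}.
$$
It is the ambiguity that can remain when both the observed law and the sensitivity parameters are known exactly. The map $T$ may depend on $n$ and on the margins, but not on $R$. Without this restriction, one could take the effect itself as the sensitivity parameter.

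## 3 Limits of Sensitivity Analysis for Cross-World Dependence

Assumptions 1–3 hold throughout this section. Proofs are in Appendix A.

### 3.1 The number of parameters

**Theorem 1.** *For the NIE and every $n\ge2$, the smallest $m$ for which some continuous $T:\Pi\to\mathbb R^m$ has $W(T)=0$ is $n^2+(n-1)^2$.*

At $n=1$ the formula gives the single parameter of the classical problem. At $n=11$ it gives 221. The next result shows what fewer parameters achieve.

**Theorem 2.** *Let $\tau$ be the NIE or the SME, and let $1\le m\le cn^2\sigma^2$.*

*(a) With the infimum taken over all continuous $T:\Pi\to\mathbb R^m$,*
$$
c\,\frac{\sigma}{\sqrt m}\ \le\ \inf_T W(T)\ \le\ C\,\frac{\sigma}{\sqrt m}.
$$

*(b) If $T$ is affine and $|\rho|\le1-\kappa$, then for some $R\in\mathcal R$ the set $\{\tau_R(\pi):T(\pi)=T(\pi_\rho)\}$ contains the interval $\tau_R(\pi_\rho)\pm c\sigma/\sqrt m$.*

*(c) If $\mu_1-\mu_0\ge\kappa$, then (a) remains true when $\Pi$ is restricted to laws under which $D_j(1)\ge D_j(0)$ for all $j$.*

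Given the margins, five affine parameters describe the cross-world law of a pair of members. Suppose that this law is exactly that of the Gaussian copula, with the correct $\rho$ and $\rho^*$. By part (b), in large clusters the effect can still vary over an interval of order $\sqrt{\gamma+1/n}$. For fixed $\gamma>0$, this ambiguity does not vanish as the clusters grow.

### 3.2 Higher-order dependence

A natural refinement is to specify the dependence among triples, quadruples and so on. Let $T_k(\pi)$ be the entire joint law of $(D_j(1),D_j(0))_{j\le k}$.

**Theorem 3.** *Let $\tau$ be the NIE or the SME, and let $1\le k\le cn$. Then*
$$
c\min\Big\{\frac{\sigma}{\sqrt k},\frac1k\Big\}\ \le\ W(T_k)\ \le\ C\min\Big\{\frac{\sigma}{\sqrt k},\frac1k\Big\}.
$$
*The lower bound is achieved by two laws under which any $k$ confounders in either world are independent of the whole confounder vector in the other world.*

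The rate changes at $k=\sigma^{-2}=n/(1+n\gamma)$, which is an effective cluster size. Below that point, the complete $k$-member law does no better, in order of magnitude, than $k$ well-chosen parameters. Above it, the rate no longer depends on the intracluster correlation.

### 3.3 Grids and priors

One may instead report the range of the effect over a family of laws, without asking that the family determine the true law. For a finite set $\mathcal F\subset\Pi$, put
$$
\mathrm{Gap}(\mathcal F)=\sup_{R\in\mathcal R}\Big\{\max_{\Pi}\tau_R-\max_{\mathcal F}\tau_R\Big\}.
$$
Replacing $\eta_1$ by $1-\eta_1$ shows that the lower endpoint has the same gap.

**Theorem 4.** *Let $\tau$ be the NIE or the SME.*

*(a) If $K\ge16$ and $\log K/\log\log K\le cn\sigma$, then*
$$
c\,\sigma\frac{\log\log K}{\log K}\ \le\ \inf_{|\mathcal F|\le K}\mathrm{Gap}(\mathcal F)\ \le\ C\,\sigma\frac{\log\log K}{\log K}.
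$$

*(b) For every prior $\nu$ on $\Pi$ and every integer $r$ with $C\le r\le cn\sigma$, there is $R\in\mathcal R$ such that*
$$
\nu\big\{\pi:\ \tau_R(\pi)\ge\max_\Pi\tau_R-c\sigma/r\big\}\le r^{-cr}.
$$

The likelihood does not involve $\pi$. Hence, for fixed margins and a prior that is independent of $R$, part (b) also describes the posterior law of $\pi$ at every sample size.

**Remark 1.** The lower bounds in Theorems 2–4 use response models that are nondecreasing in every argument and satisfy $\mathrm{NIE}=\mathrm{SME}$. Requiring monotone regressions therefore changes none of the rates.

## 4 An Example with Eleven Members per Cluster

Take $n=11$, $\mu_0=\mu_1=0$ and $\gamma=1/2$. Given $U_a$, each confounder has success probability $\Phi(U_a)$, which is uniform on $(0,1)$. Thus $\bar D(a)$ is uniform on $\{0,1/11,\dots,1\}$. Let
$$
\lambda_a=0.1+0.8D_j+0.05a,\qquad \eta_a=\tfrac12+\tfrac12\,|2\bar D-1|\,(2\bar M_{-j}-1).
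$$
Peers' mediators are beneficial, and more so in clusters whose members behave alike. This model belongs to $\mathcal R$, and (2) gives
$$
\mathrm{NIE}=\mathrm{SME}=\frac3{110}-0.4\,\mathbb E_\pi\big[\,|2\bar D(1)-1|\,\{2\bar D(0)-1\}\big].
$$

Consider any Gaussian copula with these margins, with an arbitrary cross-world correlation block. Changing the sign of all latent variables preserves its law and changes the sign of the integrand. Every such copula therefore gives $3/110\approx0.027$.

Over $\Pi$, the expectation is largest when its two factors are arranged in the same order. The first factor takes the values $(1,3,5,7,9,11)/11$ with equal probabilities. The matching conditional means of the second are $(-10,-6,-2,2,6,10)/11$. The maximum is therefore $70/363$, and by symmetry the minimum is $-70/363$. The identified set is
$$
\Big[\frac3{110}-\frac{28}{363},\ \frac3{110}+\frac{28}{363}\Big]\approx[-0.050,\ 0.104].
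$$

## 5 Concluding Remarks

In this model, interference turns a one-parameter sensitivity problem into one whose dimension grows quadratically with the cluster size. Computing the sharp bounds remains easy once the regressions are known. By Appendix A.5, the linear program of Miles et al. (2017) reduces to a transport problem between two counts, each with $n+1$ values. Its solution can be reported alongside a copula analysis.

The rates are worst-case statements with unspecified constants, so they are informative mainly for large clusters. The constructions behind them use mediator probabilities $1/(2n)$ and $1-1/(2n)$, so positivity holds, but not uniformly in $n$. We have not determined the rates for smoother regressions, continuous confounders or unequal intracluster correlations. It also remains open whether the rate in Theorem 3 is attained when the $k$-member law is that of $\pi_\rho$ with $\rho\ne0$.

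## A Technical proofs

### A.1 Preliminary lemmas

Put $w=n\sigma$, so that $\sqrt n\le w\le2n$. By taking the constants in the ranges of Theorems 2–4 small, we may assume in their proofs that $n$ and $w$ exceed any given constant.

Write $S_a=\sum_jD_j(a)$, $X_a=S_a/n$ and $X=(X_1,X_0)$. Let $Q_{uv}$ be the proportion of members with $(D_j(1),D_j(0))=(u,v)$. Specifying an exchangeable joint law is equivalent to specifying the law of $(S_1,S_0,Q_{11})$. It belongs to $\Pi$ exactly when $S_1$ and $S_0$ have the laws implied by (1). We call the law of $(S_1,S_0)$ its *count law*.

**Lemma 1.** *(a) For every $R\in\mathcal R$ there are functions $G_{uv}:\mathbb R^2\to[0,1]$, 6-Lipschitz in each argument, such that $h_R=\sum_{u,v}Q_{uv}G_{uv}(X)$.*

*(b) Let $g:[0,1]^2\to[0,1]$ be 1-Lipschitz in each argument. There is $R\in\mathcal R$ with the properties in Remark 1 such that, for all $\pi,\pi'\in\Pi$,*
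$$
\tau_R(\pi)-\tau_R(\pi')\ge\tfrac13\{\mathbb E_\pi g(X)-\mathbb E_{\pi'}g(X)\}-2/n.
$$

*Proof.* (a) For fixed $(d_j,d'_j)=(u,v)$, the $j$th summand in (2) depends on the other coordinates only through $X$. Call it $G_{uv}(X)$.

Switch one peer's coordinate in $\mathbf d'$, and couple the mediators through common uniform variables. That peer changes $\bar M_{-j}$ by at most $1/(n-1)$. Every other mediator, including $M_j$, changes with probability at most $1/(n-1)$. The summand therefore changes by at most $3/(n-1)\le6/n$. Switching a peer's coordinate in $\mathbf d$ changes it by at most $2/(n-1)$. Extend $G_{uv}$ from its rectangular grid by bilinear interpolation, and then to $\mathbb R^2$ by projection onto the rectangle.

(b) Put $f(x,y)=\{x+y+1-g(x,y)\}/3$. This function takes values in $[0,1]$, is nondecreasing, and is $2/3$-Lipschitz in each argument. Take
$$\lambda_a=\frac1{2n}+\Big(1-\frac1n\Big)D_j,\qquad \eta_a=f(\bar D,\bar M_{-j}).$$
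Since $\bar D=\{D_j+(n-1)\bar D_{-j}\}/n$, this defines a member of $\mathcal R$. The regression does not involve $M_j$, so $\mathrm{NIE}=\mathrm{SME}$. In (2) we have $\mathbb E|\bar M_{-j}-\bar d'|\le1/(2n)+1/n$, whence $|h_R-f(X)|\le1/n$. The claim follows because $\mathbb EX_1$ and $\mathbb EX_0$ are constant on $\Pi$. ∎

Let $p_a(y)=\Phi\{(\mu_a+\sqrt\gamma\,y)/\sqrt{1-\gamma}\}$ and $x_a=p_a(0)$. Given $U_a=y$, the count $S_a$ is binomial with success probability $p_a(y)$.

**Lemma 2.** *There are constants $c_0,C_0>0$, depending only on $\kappa$, such that the following hold for $n\ge C$ and integers $s,t$.*

*(a) $\mathbb E|X_a-x_a|^k\le(C_0\sigma\sqrt k)^k$ for all $k\ge1$.*

*(b) $\mathbb P(S_a=s)\ge(c_0/w)\exp\{-C_0(s-nx_a)^2/w^2\}$ whenever $|s-nx_a|\le c_0n$.*

*(c) Let $J_a$ be the set of integers within $c_0w$ of $nx_a$. If $|\rho|\le1-\kappa$, then $\pi_\rho(S_1=s,S_0=t)\ge c_0/w^2$ on $J_1\times J_0$. Consequently $\mathbb P(S_a=s)\ge c_0^2/w$ on $J_a$.*

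*Proof.* For (a), Hoeffding's inequality gives $\|X_a-p_a(U_a)\|_k\le C\sqrt{k/n}$. Also $|p_a(U_a)-x_a|\le C\sqrt\gamma\,|U_a|$ and $\|U_a\|_k\le C\sqrt k$.

For (b) and (c), we use a standard bound. A multinomial law with $d\le4$ cells and cell probabilities $q_i$ gives positive counts $N_i$ a probability of at least
$$
c\,n^{-(d-1)/2}\exp\Big\{-\sum_i\frac{(N_i-nq_i)^2}{nq_i}\Big\}. \tag{3}
$$
This follows from Stirling's formula, because the Kullback–Leibler divergence is at most the chi-squared divergence.

Suppose $|s-nx_a|\le cn$ with $c$ small, and put $\zeta=|s-nx_a|/w$. Define an interval $I_a(s)$ as follows.

- If $n\gamma\le1$, then $w\asymp\sqrt n$. Take $I_a(s)=[-1,1]$.
- If $n\gamma>1$, then $w\asymp n\sqrt\gamma$. Take the interval of radius $(n\gamma)^{-1/2}$ centered at $p_a^{-1}(s/n)$. Its center has absolute value at most $C\zeta$.

In both cases $I_a(s)$ has length at least $c\sqrt n/w$, and every $y\in I_a(s)$ satisfies
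$$
|y|\le C(1+\zeta),\qquad |s-np_a(y)|\le C\sqrt n\,(1+\zeta),\qquad c\le p_a(y)\le1-c.
$$
Integrating (3) with $d=2$ against the normal density over $I_a(s)$ proves (b).

In (c), $\zeta$ is bounded in both arms. Hence $(U_1,U_0)\in I_1(s)\times I_0(t)$ with probability at least $cn/w^2$. Given such a value, the table $(nQ_{uv})$ is multinomial. Its four cell probabilities are at least $c$, since they are normal orthant probabilities with bounded thresholds and $|\rho|\le1-\kappa$.

Consider the tables with margins $(s,t)$ whose $(1,1)$ entry is within $\sqrt n$ of its mean. There are at least $\sqrt n$ of them, and all their entries are within $C\sqrt n$ of their means. By (3), they have total probability at least $c/n$. This proves the joint bound. Summing it over one coordinate gives the marginal bound. ∎

**Lemma 3.** *For $n\ge C$ and each integer $r\ge1$, there is a function $\hat X_a$ of $X_a$ with at most $r$ values, all in $[0,1]$, such that $\mathbb E|X_a-\hat X_a|\le C\sigma/r$.*

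*Proof.* We use the classical companding construction. Put $\zeta=(X_a-x_a)/\sigma$ and $\varphi(y)=y/(1+|y|)$. Partition the line into the preimages under $\varphi$ of $r$ equal subintervals of $(-1,1)$. Let $\hat\zeta$ be the point nearest zero in the closure of the part that contains $\zeta$. Between $\hat\zeta$ and $\zeta$ we have $\varphi'\ge(1+|\zeta|)^{-2}$, so $|\zeta-\hat\zeta|\le2(1+|\zeta|)^2/r$. Set $\hat X_a=x_a+\sigma\hat\zeta$, which lies between $x_a$ and $X_a$, and apply Lemma 2(a). ∎

The Borsuk–Ulam theorem states that a continuous map from the unit sphere of $\mathbb R^{m+1}$ to $\mathbb R^m$ takes the same value at some pair of antipodal points. We need a version for the cube.

**Lemma 4.** *Let $N>m$ and let $F:[-1,1]^N\to\mathbb R^m$ be continuous. There is $z$ with $F(z)=F(-z)$ and $\sum_i|z_i|\ge N-m$.*

*Proof.* For a unit vector $\alpha\in\mathbb R^{m+1}$, the polynomial $P_\alpha(y)=\sum_{l=0}^m\alpha_ly^l$ is nonzero at $N-m$ or more of the points $1,\dots,N$. The $(N-m)$th largest of the values $|P_\alpha(i)|$ is thus positive, and it is continuous in $\alpha$. By compactness it is at least some $\delta>0$.

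Let $z_i(\alpha)$ be $P_\alpha(i)/\delta$ truncated to $[-1,1]$. The map $z(\cdot)$ is odd and continuous, and at least $N-m$ coordinates of each $z(\alpha)$ equal $\pm1$. Apply the Borsuk–Ulam theorem to $F\circ z$. ∎

**Test functions.** Fix an integer $1\le\ell\le n$. For each arm, partition the line into intervals of length $\ell$ with half-integer endpoints, called *blocks*. Let $\omega_a(y)$ be the distance from $y$ to the nearest endpoint. For a function $e:\mathbb R^2\to[-1,1]$ that is constant on each product of blocks, put
$$
g_e(x,y)=\frac12+e(nx,ny)\,\frac{\omega_1(nx)\,\omega_0(ny)}{n\ell}. \tag{4}
$$
The fraction in (4) vanishes on block boundaries, is $1/2$-Lipschitz in each of $x$ and $y$, and is at most $\ell/(4n)$. Hence Lemma 1(b) applies to $g_e$. By concavity, the average of $\omega_a$ over the integers of a block is at least $\ell/4$. The average of the fraction over the integer points of a product of blocks is therefore at least $\ell/(16n)$.

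### A.2 Proof of Theorem 1

Put $m^*=n^2+(n-1)^2$. Let $\Lambda(\pi)\in\mathbb R^{m^*}$ list the numbers
$$
\pi(S_1=s,S_0=t)\quad(1\le s,t\le n),\qquad \mathbb E_\pi[Q_{11};\,S_1=s,S_0=t]\quad(1\le s,t\le n-1).
$$
The first group and the margins determine the count law. If $s$ or $t$ belongs to $\{0,n\}$, the counts determine $Q_{11}$. Given the counts, each $Q_{uv}$ is affine in $Q_{11}$. Knowing $\Lambda(\pi)$ is therefore equivalent to knowing all the numbers
$$
\mathbb E_\pi[Q_{uv};\,S_1=s,S_0=t]. \tag{5}
$$
By Lemma 1(a), $W(\Lambda)=0$.

For the converse, note that $\pi_0$ gives every table positive probability. Near $\pi_0$, the first group of coordinates can be varied freely, by compensating in row $0$ and column $0$ of the count law. Each coordinate in the second group can be varied alone, by moving mass between two values of $Q_{11}$ at the given $(s,t)$. Two such values exist because $1\le s,t\le n-1$. Thus there is an affine map $z\mapsto\pi^z\in\Pi$, defined on a small ball about the origin of $\mathbb R^{m^*}$, with $\Lambda(\pi^z)=\Lambda(\pi_0)+z$.

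If $m<m^*$, the Borsuk–Ulam theorem gives $z\ne0$ with $T(\pi^z)=T(\pi^{-z})$. These two laws differ in (5) for some $(u,v,s,t)$. Take
$$
\lambda_a=\epsilon+(1-2\epsilon)D_j,\qquad \eta_a=n^{-1}\mathbf 1\{D_j=u,\ M_j=v,\ n\bar D=s,\ n\bar M=t\}.
$$
This model belongs to $\mathcal R$, because the possible peer means are $1/(n-1)$ apart. As $\epsilon\downarrow0$, $n\mathbb E_\pi h_R$ converges to (5). For small $\epsilon$, the two laws therefore have different NIEs. ∎

### A.3 Proof of Theorem 2

**Upper bound.** Let $r=\max(1,\lfloor\sqrt m/2\rfloor)$ and take $\hat X=(\hat X_1,\hat X_0)$ from Lemma 3. Let $T$ list the numbers $\mathbb E_\pi[Q_{uv};\hat X=x]$, of which there are at most $4r^2$. When $r=1$, the single number $\mathbb E_\pi Q_{11}$ determines them. In either case at most $m$ parameters are used. They determine $\mathbb E_\pi\sum Q_{uv}G_{uv}(\hat X)$, which is within $C\sigma/r$ of $\mathbb E_\pi h_R$ by Lemmas 1(a) and 3. Thus $W(T)\le C\sigma/\sqrt m$.

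**Lower bound in (a).** Suppose that $\pi^\circ\in\Pi$ has the following property, for a constant $b>0$.

> (∗) Its count law is at least $b/w^2$ at every point of a product of two intervals of integers, each with at least $bw$ elements.

By Lemma 2(c), $\pi_\rho$ has this property with $b=c_0$.

Put $r=\lceil\sqrt{2m}\rceil$ and $\ell=\lfloor bw/(2r)\rfloor$. The restriction $m\le cw^2$ makes $\ell$ as large a constant as we wish, and $r\ell\ge bw/4$. Choose $2r$ consecutive blocks in each interval, and let $\chi_a(s)=\pm1$ alternate from block to block. Group the blocks into consecutive pairs. Products of these pairs form $r^2$ cells.

For $z\in[-1,1]^{r^2}$, define $\pi^z$ by adding
$$
(b/w^2)\,z_i\,\chi_1(s)\chi_0(t)
$$
to the count law at each point $(s,t)$ of cell $i$. Keep the conditional law given the counts as in $\pi^\circ$. By (∗), the result is nonnegative. The perturbation has zero row and column sums in every cell, so $\pi^z\in\Pi$.

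Lemma 4 gives $z$ with $T(\pi^z)=T(\pi^{-z})$ and $\sum_i|z_i|\ge r^2/2$. In (4), take $e=\operatorname{sign}(z_i)\chi_1\chi_0$ on cell $i$, and $e=0$ outside the cells. Each cell has $4\ell^2$ points, so
$$
\mathbb E_{\pi^z}g_e-\mathbb E_{\pi^{-z}}g_e\ \ge\ \frac{2b}{w^2}\cdot\frac{r^2}2\cdot4\ell^2\cdot\frac{\ell}{16n}\ \ge\ \frac{b^3\ell}{64n}.
$$
Since $\ell$ is large, Lemma 1(b) gives $R$ with $\tau_R(\pi^z)-\tau_R(\pi^{-z})\ge c\ell/n\ge c\sigma/\sqrt m$.

**Part (b).** Take $\pi^\circ=\pi_\rho$, which is the midpoint of the segment from $\pi^{-z}$ to $\pi^z$. An affine $T$ is constant on this segment, and $\tau_R$ is affine on it.

**Part (c).** The upper bound persists on a smaller class of laws. Each $\pi^z$ is absolutely continuous with respect to $\pi^\circ$. For the lower bound, it therefore suffices to find a monotone law with property (∗).

Let $F_a$ be the distribution function of $S_a$, and put $\delta=x_1-x_0\ge c$. The copula $\pi_1$ is monotone, so
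$$F_0(s)-F_1(s)=\pi_1(S_0\le s<S_1)\ge0.$$
We claim that this difference is at least $c$ on $[nx_0,nx_1]$. Under $\pi_1$ we have $U_1=U_0=U$. Choose a constant $y_*>0$ such that $|p_a(y)-x_a|\le\delta/4$ for $|y|\le y_*$.

Let $s$ lie in the lower half of the interval, and let $-y_*\le U\le0$. Then $np_0(U)\le s\le np_1(U)-n\delta/4$. For large $n$, the Berry–Esseen theorem gives $\mathbb P(S_0\le s\mid U)\ge1/3$, and Chebyshev's inequality gives $\mathbb P(S_1\le s\mid U)\le1/6$. For $s$ in the upper half and $0\le U\le y_*$, we likewise have $\mathbb P(S_1>s\mid U)\ge1/3$ and $\mathbb P(S_0>s\mid U)\le1/6$. Integrating over $U$ proves the claim.

Let $c_1=\min(c_0,\delta/6)$. Let $J_0'$ and $J_1'$ be the sets of integers in $[nx_0,nx_0+c_1w]$ and $[nx_1-c_1w,nx_1]$, respectively. Then $J_0'$ lies entirely below $J_1'$. Subtract $\beta$ times the uniform law on $J_a'$ from the law of $S_a$, where $\beta>0$ is a small constant.

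The two remainders are nonnegative by Lemma 2(c). They are still stochastically ordered, because $F_0-F_1$ decreases by at most $\beta$, and only on $[nx_0,nx_1]$. Couple the remainders by their quantiles, and add $\beta$ times the uniform law on $J_1'\times J_0'$. This count law satisfies (∗) and has $S_1\ge S_0$. Given the counts, choose uniformly a pair of nested subsets of those sizes. The result is the required monotone law. ∎

### A.4 Proof of Theorem 3

**Upper bound.** We use two classical facts (Timan, 1963).

- *Jackson's theorem.* On a square of half-side $H$, a function that is 1-Lipschitz in each argument is uniformly within $CH/k$ of a polynomial of total degree at most $k-1$.
- *Chebyshev's growth bound.* A polynomial of degree at most $d$ that is bounded in absolute value by 1 on $[-1,1]$ is bounded by $(2|y|)^d$ at every $|y|\ge1$.

Suppose $T_k(\pi)=T_k(\pi')$. If $P$ has total degree at most $k-1$, then $Q_{uv}P(X)$ is a sum of functions of at most $k$ members. It therefore has the same mean under both laws. By Lemma 1(a), it suffices to bound $\mathbb E|G(X)-P(X)|$ uniformly over $\Pi$, for each $G=G_{uv}$ and a suitable $P$. Jackson's theorem on $[0,1]^2$ gives the bound $C/k$.

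For the other bound, subtract a constant so that $G(x_1,x_0)=0$. Apply Jackson's theorem on the square with center $(x_1,x_0)$ and half-side $H=4C_0\sigma\sqrt k$. On this square, $|G-P|\le CH/k$ and $|P|\le CH$.

Put $\xi=\max_a|X_a-x_a|$. If $\xi>H$, the growth bound along the line through $X$ and the center gives $|P(X)|\le CH(2\xi/H)^k$. Also $|G(X)|\le12\xi$. By Lemma 2(a), $\mathbb E\xi^k\le2(H/4)^k$. Hence
$$
\mathbb E|G(X)-P(X)|\le CH(k^{-1}+2^{-k})\le C\sigma/\sqrt k.
$$

**Lower bound.** We construct a finite difference of order $k+1$ that is dominated by the observed law of the count.

Put $\delta_k=\min(\sigma/\sqrt k,1/k)$. Fix $c_1>0$ with $3c_1\le c_0$ and $2c_1^2C_0\le1$. Let
$$\ell=\lfloor c_1n\delta_k\rfloor,\qquad L=\lfloor c_1w/\ell\rfloor.$$
Since $n\delta_k\ge\sqrt{n/k}$, the restriction $k\le cn$ makes $\ell$ as large a constant as we wish. Moreover,
$$
\ell(k+1)\le2c_1n,\qquad \ell^2(k+1)\le2c_1^2w^2,\qquad c_1w/2\le\ell L\le c_1w.
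$$
Let $B\sim\mathrm{Bin}(k+1,1/2)$, and let $V$ be independent of $B$ and uniform on $\{0,\dots,\ell L-1\}$. Define
$$
b_a=\lfloor nx_a-\ell(k+1)/2\rfloor,\qquad Z_a=b_a+\ell B+V.
$$
Then $Z_a-nx_a$ is within $c_1w$ of $\ell\{B-(k+1)/2\}$. In particular, $|Z_a-nx_a|\le3c_1n\le c_0n$.

With $y=|s-nx_a|/(c_1w)$, Hoeffding's inequality gives
$$
\mathbb P(Z_a=s)\le\frac1{\ell L}\,\mathbb P\Big\{\ell\Big|B-\frac{k+1}2\Big|\ge c_1w(y-1)\Big\}\le\frac4{c_1w}e^{-(y-1)_+^2}\le\frac{4}{c_1w}e^{1-y^2/2}.
$$
By Lemma 2(b), $\beta\,\mathbb P(Z_a=s)\le\mathbb P(S_a=s)$ for all $s$, where $\beta=c_0c_1/12$. Consequently the function
$$
\psi_a(s)=\beta\,\chi_a(s)\frac{\mathbb P(Z_a=s)}{\mathbb P(S_a=s)},\qquad\text{where }\chi_a(s)=(-1)^{\lfloor(s-b_a)/\ell\rfloor},
$$
satisfies $|\psi_a|\le1$.

For every polynomial $P$ of degree at most $k$,
$$
\mathbb E[\psi_a(S_a)P(S_a)]=\beta\,\mathbb E\big[(-1)^{\lfloor V/\ell\rfloor}(-1)^BP(b_a+V+\ell B)\big]=0,
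$$
because the average over $B$ is a multiple of a finite difference of order $k+1$.

Given $S_a$, a product of $i$ distinct coordinates of $\mathbf D(a)$ has mean $\binom{S_a}{i}/\binom ni$, a polynomial of degree $i$ in $S_a$. Thus $\psi_a(S_a)$ is orthogonal to every function of at most $k$ coordinates of $\mathbf D(a)$, including constants. It follows that the two laws
$$
d\pi^\pm=\{1\pm\psi_1(S_1)\psi_0(S_0)\}\,d\pi_0
$$
belong to $\Pi$ and have the independence property in the theorem. In particular, $T_k(\pi^+)=T_k(\pi^-)$.

In (4), use the blocks on which $\chi_a$ is constant, and take $e=\chi_1\chi_0$. Since $Z_a$ is uniform modulo $\ell$,
$$
\mathbb E_{\pi^+}g_e-\mathbb E_{\pi^-}g_e=\frac{2\beta^2}{n\ell}\,\mathbb E\omega_1(Z_1)\,\mathbb E\omega_0(Z_0)\ge\frac{\beta^2\ell}{8n}.
$$
As $\ell$ is large, Lemma 1(b) gives $W(T_k)\ge c\ell/n\ge c\delta_k$. ∎

### A.5 Proof of Theorem 4

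**Upper bound in (a).** Given $X$, the function $h_R$ is affine in $Q_{11}$. The extreme values of $Q_{11}$ are $\min(X_1,X_0)$ and $(X_1+X_0-1)_+$, and both are feasible. Let $G^+(X)$ and $G^-(X)$ be the corresponding values of $h_R$. The sharp bounds on $\mathbb E_\pi h_R$ are then obtained by maximizing $\mathbb E\max(G^+,G^-)$ and minimizing $\mathbb E\min(G^+,G^-)$ over count laws. By Lemma 1(a), $G^\pm$ are $C$-Lipschitz on $[0,1]^2$.

Take $\hat X_1,\hat X_0$ from Lemma 3. The couplings of their laws form a transportation polytope. Each vertex has at most $2r-1$ positive entries and is determined by its support. For every vertex and every assignment of signs to its positive entries, define a member of $\Pi$ in three steps.

1. Draw $\hat X$ from the vertex.
2. Draw $X_1$ and $X_0$ independently from their conditional laws given $\hat X_1$ and $\hat X_0$.
3. Give $Q_{11}$ the extreme value indicated by the sign.

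The resulting family $\mathcal F$ has at most $(2r^2+1)^{2r-1}$ members.

For any $\pi\in\Pi$,
$$
\mathbb E_\pi h_R\ge\mathbb E_\pi\min\{G^+(\hat X),G^-(\hat X)\}-C\sigma/r.
$$
The expectation on the right is linear in the law of $\hat X$, so it is minimized at a vertex. With the minimizing signs, the corresponding member of $\mathcal F$ has $\mathbb Eh_R$ within $C\sigma/r$ of that minimum. By (2), $\mathrm{Gap}(\mathcal F)\le C\sigma/r$. Finally, $|\mathcal F|\le K$ for $r=\max(1,\lfloor c\log K/\log\log K\rfloor)$.

**Part (b).** Put $\ell=\lfloor c_0w/(2r)\rfloor$. As before, we may assume that $\ell$ is large and $r\ell\ge c_0w/4$. Choose $2r$ blocks in each $J_a$. In arm 1, keep $r$ blocks that each have probability at most $1/r$. In arm 0, keep any $r$ blocks. For $\pi\in\Pi$, let $\pi[i,l]$ be the probability that $(S_1,S_0)$ lies in the product of the $i$th and $l$th retained blocks.

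For a permutation $\vartheta$ of $\{1,\dots,r\}$, take $e=1$ in (4) on the products $(i,\vartheta(i))$, and $e=0$ elsewhere. Place mass $c_0^2/(w\ell)$ at each integer point of these products. By Lemma 2(c), this measure can be completed to a count law with the correct margins. Since $g_e\ge1/2$, we obtain, with $\beta=c_0^3/32$,
$$
\max_{\Pi}\mathbb Eg_e\ge\frac12+2\beta\,\frac{\ell}{4n},\qquad\text{whereas}\qquad
\mathbb E_\pi g_e\le\frac12+\frac{\ell}{4n}\sum_i\pi[i,\vartheta(i)]. \tag{6}
$$

Fix $\pi$ and draw $\vartheta$ uniformly. Call an entry *heavy* if $\pi[i,l]\ge\beta/(2r)$. Each row has total at most $1/r$, so it contains at most $2/\beta$ heavy entries. If $\sum_i\pi[i,\vartheta(i)]\ge\beta$, then $\vartheta$ meets at least $N=\lceil\beta r/2\rceil$ heavy entries. By a union bound, this has probability at most
$$
\binom rN\Big(\frac2\beta\Big)^N\frac{(r-N)!}{r!}=\frac{(2/\beta)^N}{N!}\le\Big(\frac{12}{\beta^2r}\Big)^N\le r^{-\beta r/4},
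$$
provided that $r\ge144/\beta^4$.

Averaging over $\pi\sim\nu$, we find one permutation for which the event $\sum_i\pi[i,\vartheta(i)]\ge\beta$ has $\nu$-probability at most $r^{-\beta r/4}$. Take $R$ from Lemma 1(b) for the corresponding $g_e$. Outside that event, (6) gives
$$
\max_\Pi\tau_R-\tau_R(\pi)\ge\frac{\beta\ell}{12n}-\frac2n>c\,\frac\sigma r.
$$

**Lower bound in (a).** Apply (b) to the uniform law on $\mathcal F$, with $r=\lceil C\log K/\log\log K\rceil$. Choose $C$ large enough that $r$ meets the lower restriction in (b) and $r^{-cr}<1/K$. The restriction on $K$, with a small enough constant, ensures the upper restriction on $r$. Every member of $\mathcal F$ has prior mass at least $1/K$, so none lies in the event in (b). Hence $\mathrm{Gap}(\mathcal F)\ge c\sigma/r$, which is the stated bound. ∎
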